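# The List Size of Noisy Polynomial Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the following problem of Arora and Khot. Datapoints are drawn from a mixture of $k$ degree $d$ polynomials on $[-1,1]$, and an adversary moves each value by at most $\delta$. The task is to output a list that approximates every polynomial of the mixture within $\ell_\infty$ error $K\delta$. The best known bounds on the length of such a list, due to Kane, Karmalkar and Price, are $2^{\Omega(d/\sqrt K)}$ and $2^{O(d)}$.

We show that for every fixed $k\ge2$ and all $K\ge3$ the answer is $\exp(\Theta(1+d/\log K))$. For the lower bound we exhibit a mixture of two bounded polynomials that admits $2^{(\pi/2-o(1))d/\ln(1/\delta)}$ solutions at pairwise distance 2. For the upper bound we give a deterministic algorithm whose running time has the same form, and which tolerates any constant fraction of outliers. Thus a noisy analogue of Sudan's algorithm runs in polynomial time precisely when $\log K=\Omega(d/\log d)$.

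## 1 Introduction

In this paper we determine how many essentially different polynomials can explain the same noisy data. Without noise the number is small, and Sudan's algorithm [11] finds them all in polynomial time. Arora and Khot [1] discovered that a little noise can make it enormous. The following definition isolates the quantity of interest. Throughout, "degree $d$" means degree at most $d$, with $d\geq1$, and $\|h\|_\infty=\max_{[-1,1]}|h|$. As in [1], $h$ is *well-behaved* if $\|h\|_\infty\le1$.

**Definition 1** *(List Size) Let $Y$ assign a set $Y(x)$ of at most $k$ reals to each $x\in[-1,1]$. A polynomial $h$ is $\delta$-consistent with $Y$ if $h(x)$ is within $\delta$ of $Y(x)$ for every $x$. Let $L(d,k,K)$ be the least $L$ such that, for every $Y$, some list of $L$ degree $d$ polynomials approximates every $\delta$-consistent degree $d$ polynomial within $\ell_\infty$ error $K\delta$.*

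By scaling, $L(d,k,K)$ does not depend on $\delta>0$. The main example is $Y(x)=\{g_1(x),\dots,g_k(x)\}$, which comes from the *mixture model* of [1]. There a sample consists of a uniform $x\in[-1,1]$ and the value $g_i(x)$ for a uniform $i$, changed adversarially by at most $\delta$.

The main theorem of [1] gives a mixture of two well-behaved polynomials that has $\exp(d^{0.5-\epsilon})$ solutions at pairwise distance almost 2, when $\delta>d^{-\epsilon}$. A second example there has $\exp(d^\epsilon)$ solutions when $\delta=\exp(-d^\epsilon)$, for a small constant $\epsilon$.

Later algorithms, by Guruswami and Zuckerman [7] and by Kane, Karmalkar and Price [8], treat the case where the outliers are a minority and the solution is essentially unique. The latter authors also raised the lower bound for lists to $2^{\Omega(d/\sqrt K)}$ [8, Theorem 5.8], and observed that random subsampling gives a list of size $2^{O(d)}$. This settles constant $K$. However, their lower bound is trivial once $K\ge d^2$, and their upper bound does not improve as $K$ grows. Our main result improves both.

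**THEOREM 1**
*There are absolute constants $c,C>0$ such that for all $d\ge1$, $k\ge2$ and $K\ge3$,*
$$c\Big(1+\frac{d}{\ln(kK)}\Big)\ln k\ \le\ \ln L(d,k,K)\ \le\ C\Big(1+\frac{d\ln k}{\ln (kK)}\Big)\ln k .$$
*In particular, $L(d,k,K)=\exp(\Theta(1+d/\log K))$ for every fixed $k$.*

The lower bound comes from an explicit mixture.

**THEOREM 2**
*Let $k\ge2$ and $0<\delta<1$, and suppose that*
$$N=\Big\lfloor \frac{d}{2+\frac2\pi\ln(4/\delta)}\Big\rfloor\ge1 .$$
*There is a mixture of $k$ well-behaved degree $d$ polynomials with which $k^N$ well-behaved degree $d$ polynomials, at pairwise distance at least $2/(k-1)$, are $\delta$-consistent. These split into groups of size $k$. Each group, used as a mixture with noise $\delta$, can produce exactly the same data as the original mixture without noise.*

For $k=2$ and $\delta=d^{-\epsilon}$, this replaces the $\exp(d^{0.5-\epsilon})$ of [1] and the $\exp(\Omega(d^{1-\epsilon/2}))$ of [8] by $\exp(\Omega(d/\log d))$. For $\delta=\exp(-d^\epsilon)$ it gives $\exp(\Omega(d^{1-\epsilon}))$, for every $0<\epsilon<1$. By Theorem 1, both exponents are optimal up to a constant factor.

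We also attain the bound algorithmically, from finitely many datapoints. The data need not come from a mixture. We only require the good points to be spread over the interval, in the sense used in [8].

**Definition 2** *(Local Fit) Cut $[-1,1]$ into $M$ cells at the points $\cos(i\pi/M)$, and suppose that every cell contains a datapoint. A polynomial $h$ is locally $(\rho,\delta)$-fitting if, in each cell, at least a $\rho$ fraction of the datapoints $(x,y)$ satisfy $|h(x)-y|\le\delta$.*

**THEOREM 3**
*For each $0<\rho\le1$ there is a constant $M_\rho=\exp(O(\rho^{-4}))$ with the following property. Given $M\ge M_\rho d$, $K\ge2$, $\delta>0$ and rational datapoints, a deterministic algorithm outputs at most*
$$\frac2\rho\exp\Big(O\Big(\frac{\rho^{-8}\,d}{\ln K}\Big)\Big)$$
*degree $d$ polynomials, such that every locally $(\rho,\delta)$-fitting degree $d$ polynomial is within $K\delta$ of one of them. The running time is this bound times a polynomial in the input length.*

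**COROLLARY 4**
*Fix $k\ge2$, and let $K\ge3$ and $kK\delta\le1$. From $O(d^2)$ samples of a mixture of $k$ well-behaved degree $d$ polynomials, one can compute a list that, with probability $0.9$, approximates all of them within $K\delta$. The time needed is $\exp(O(d/\log K))\,\mathrm{poly}(d,\log(1/\delta))$. Any algorithm with this guarantee needs lists of size $\exp(\Omega(d/\log K))$, however many samples it takes.*

For example, a mixture of two well-behaved polynomials can be list decoded to error $1/2$ in time $\mathrm{poly}(d,\log(1/\delta))$ if and only if $\delta\le\exp(-\Omega(d/\log d))$.

**Remark:** Some spreading of the good points is necessary for the upper bounds. If one counts all polynomials that fit half of the data, wherever that half lies, then our construction gives $2^{\Omega(d)}$ solutions even for exponentially small $\delta$. See Section 5.1.

### 1.1 The techniques

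As in [1] and [8], the counter-example is a sum of bumps whose heights can be chosen independently. Our bump is the product of Dolph's Chebyshev window [6] and the Fejér kernel. The first factor gives exponential decay, and the second prevents the errors from adding up.

The upper bounds shrink a common radius around a list of candidates, a familiar scheme in learning mixtures (see, e.g., [5]). What matters here is the rate. In units of $\delta$, we pass from radius $e^t$ to radius $e^{t/2}$ by making $O(d/t)$ local choices, each among a constant number of options. The costs form a geometric series whose last term is $O(d/\log K)$.

To find the options efficiently, we show that Sudan's algorithm can be made to amplify noise by only $\exp(O(n))$ in degree $n$. A robust Berlekamp–Welch theorem, for a minority of outliers, appears in [3]. Newton's method was used for the root-finding step of list decoding by Augot and Pecquet [2], and numerically over $\mathbb C$ by Mohamed, Puchinger and Bossert [10]. We run it on a sequence of doubling intervals, which yields a worst-case error bound.

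## 2 Basic facts

Write $\|p\|_I=\max_I|p|$.

**LEMMA 5**
*Let $p$ have degree $r$, and let $Z\subseteq I$ contain at least $r+1$ points at pairwise distance at least $|I|/\sigma$. Then*
$$\|p\|_I\le\frac{(2\sigma)^r}{r!}\max_Z|p|\le e^{2\sigma}\max_Z|p| .$$

PROOF: Interpolate at $r+1$ of the points, taken in increasing order. The $i$th Lagrange polynomial is bounded on $I$ by $\sigma^r/(i!(r-i)!)$. Now sum over $i=0,\dots,r$. □

For a degree $d$ polynomial $u$, put $\hat u(\theta)=u(\cos\theta)$. Bernstein's inequality [4] says that $|\hat u^{(j)}|\le d^j\|u\|_\infty$. Let $p$ be the degree $r$ polynomial in $\theta$ that interpolates $\hat u$ at $r+1$ points of an interval $I$, or the degree $r$ Taylor polynomial of $\hat u$ at a point of $I$. The usual remainder formulas give
$$\|\hat u-p\|_I\le\Big(\frac{e\,d\,|I|}{r+1}\Big)^{r+1}\|u\|_\infty. \tag{1}$$
Every $\theta\in[0,\pi]$ is within $\pi/(10d)$ of a multiple of $\pi/(5d)$, and $(1-\pi/10)^{-1}<3/2$. So Bernstein's inequality also gives
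$$\|u\|_\infty\le\tfrac32\max_{0\le i\le5d}|\hat u(i\pi/5d)|. \tag{2}$$

Both upper bounds use the following parameters. For $0<\gamma\le1/2$, let
$$\lambda=\ln(2e/\gamma),\qquad 8\lambda\le t\le\lambda d,\qquad N_t=\lceil200\lambda d/t\rceil\le201\lambda d/t,\qquad r=\lfloor t/8\lambda\rfloor. \tag{3}$$
Cut $[0,\pi]$ into $N_t$ equal *windows*. Each window $I$ satisfies $d|I|\le\pi t/(200\lambda)\le t$. The next lemma is a discrete form of the Logvinenko–Sereda inequality, with the dependence on $\gamma$ found by Kovrijkine [9].

**LEMMA 6**
*In each window $I$ choose a subinterval of length $\gamma|I|$. Call its $r+1$ equally spaced points, endpoints included, nodes. If $u$ has degree $d$ and $|\hat u|\le2e^{t/4}$ at all nodes, then $\|u\|_\infty\le e^{t/2}$.*

PROOF: Let $I$ be a window where $|\hat u|$ attains its maximum, and let $p$ interpolate $\hat u$ at the nodes of $I$. Lemma 5 with $\sigma=r/\gamma$ gives
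$$\|p\|_I\le(2e/\gamma)^r\,2e^{t/4}\le2e^{3t/8}.$$
Since $ed|I|/(r+1)\le8\pi e/200<1/2$, inequality (1) gives $\|\hat u-p\|_I\le\|u\|_\infty/2$. Hence $\|u\|_\infty\le4e^{3t/8}$. This is at most $e^{t/2}$ because $t\ge8\ln(4e)>19$. □

## 3 The local problem

We first solve the problem on one interval, allowing an error exponential in the degree. Let $n\ge1$ and $s=\lceil6n/\rho^2\rceil$. The input consists of $s$ nonempty *blocks* of datapoints over an interval $I$, such that abscissae from different blocks are at least $|I|/(5s)$ apart. Let $\mu$ be the distribution of a random point of a random block. A degree $n$ polynomial $p$ *fits the blocks with noise $\delta$* if $\mu\{|p(x)-y|\le\delta\}\ge\rho$.

**THEOREM 7**
*There is a positive integer $\beta=O(\rho^{-4})$, depending only on $\rho$, for which the following holds. In deterministic polynomial time one can find at most $2/\rho$ degree $n$ polynomials such that every $p$ that fits the blocks with noise $\delta$ is within $e^{\beta n}\delta$ of one of them on $I$.*

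In this section we take $I=[0,1]$ and write $\|\cdot\|$ for $\|\cdot\|_I$. Set
$$\ell=\lceil2/\rho\rceil,\qquad\Lambda=2^{20s}\ge e^{13s},\qquad\varepsilon=\Lambda^{-4\ell(\ell+1)-3}.$$
Note that $s\ge6$, $n\le s/6$ and $\ell\le3/\rho\le s/2$. The main work is in the next lemma.

**LEMMA 8**
*In polynomial time one can compute a list of degree $n$ polynomials that approximates, within $\Lambda^{-2}$, every $p$ with $\|p\|\le1$ that fits the blocks with noise $\varepsilon$.*

PROOF: Fix such a $p$. We describe a computation that makes five guesses, each from polynomially many options. The algorithm tries all of them.

*Step 1: interpolation.* For $\xi\in(0,1]$, select the $\lceil\xi|B|\rceil$th point of each block $B$. There are no more distinct selections than datapoints. For uniform $\xi$, the expected number of selected points with $|p(x)-y|\le\varepsilon$ is at least $\rho s$. Guess a selection that has at least $\rho s$ such points.

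Following Sudan, find a nonzero $Q(x,y)=\sum_{i=0}^{\ell}q_i(x)y^i$ that vanishes at the $s$ selected points, where each $q_i$ has degree $D=\lfloor s/(\ell+1)\rfloor$. It exists because $(D+1)(\ell+1)>s$. Let $X=\{0,1/s,\dots,1\}$, and scale $Q$ so that $\max_i\max_X|q_i|=1$. By Lemma 5, $\|q_i\|\le e^{2s}$.

For the analysis, write
$$Q(x,p(x)+z)=\sum_{i=0}^\ell a_i(x)z^i,\qquad A_i=\|a_i\| .$$
Each $a_i$ has degree at most $D+\ell n<\rho s$. For $|y|\le2$ we have $|\partial_yQ|\le e^{2s}\ell2^\ell\le e^{3s}$. Thus $|a_0|\le e^{3s}\varepsilon$ at $\rho s$ or more of the selected points, and Lemma 5 gives $A_0\le e^{13s}\varepsilon$. On the other hand, $q_i=\sum_{j\ge i}\binom ji a_j(-p)^{j-i}$, so $1\le2^{\ell+1}\max_jA_j$. Therefore
$$A_0\le\Lambda\varepsilon,\qquad\max_jA_j\ge1/\Lambda. \tag{4}$$

*Step 2: passing to a simple root.* For each $\nu=0,\dots,\ell+1$, choose an index $j\in\{0,\dots,\ell\}$ that maximizes $A_j\Lambda^{-4\nu j}$. By (4) the maximum is at least $\Lambda^{-1-4\ell(\ell+1)}>A_0$, so the index is not 0. Some two values $\nu<\nu'$ have the same index $j$. Guess $\nu$ and $j$, and put
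$$\alpha=\Lambda^{-4\nu-2}\le\Lambda^{-2},\qquad a=a_j,\qquad A=A_j>0 .$$
We have $A_i\alpha^i\le A\alpha^j/\Lambda^2$ for all $i\ne j$. This follows from maximality at $\nu$ when $i>j$, and from maximality at $\nu'$ when $i<j$.

Let $P=\partial_y^{\,j-1}Q/j!$ and $P_y=\partial_yP$. Then
$$P(x,p(x)+z)=\sum_{i\ge j-1}\frac1j\binom i{j-1}a_i(x)z^{i-j+1}.$$
The term with $i=j$ is $a(x)z$. Bounding the other terms and using $\ell^22^\ell\le\Lambda$, we obtain, for $x\in I$ and $|z|\le\alpha$,
$$|P(x,p(x)+z)-a(x)z|\le\frac{A\alpha}\Lambda,\qquad|P_y(x,p(x)+z)-a(x)|\le\frac A\Lambda. \tag{5}$$

*Step 3: a starting value.* By Lemma 5, some $x_0\in X$ has $|a(x_0)|\ge e^{-2s}A$. Guess it. By (5), $P(x_0,\cdot)$ takes nonzero values of opposite signs at $p(x_0)\pm\alpha/4$. Approximate its real roots within $\alpha/4$ by Sturm's method. Among these at most $\ell$ numbers, guess a $y_0$ with $|y_0-p(x_0)|\le\alpha/2$.

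Let $\tau=\alpha/(4n^2)$ and $J_i=I\cap[x_0-2^i\tau,\,x_0+2^i\tau]$, so that $|J_{i+1}|\le2|J_i|$. Markov's inequality [4] gives $\|p'\|\le2n^2$. Hence the constant $y_0$ is within $\alpha$ of $p$ on $J_0$.

*Step 4: doubling the interval.* Suppose we have a degree $n$ polynomial $f$ with $\|f-p\|_{J_i}\le\alpha$. Put $b(x)=P_y(x,f(x))$. This polynomial has degree at most $s$, and by (5),
$$\|b\|_{J_i}\ge|b(x_0)|\ge e^{-2s}A/2 .$$
Let $Z$ be the grid of $2s+1$ equally spaced points of $J_i$. By linear programming, find a degree $n$ polynomial $g$ that minimizes
$$\max_{x\in Z}\big|P(x,f(x))+b(x)(g(x)-f(x))\big| .$$
By (5) with $z=f(x)-p(x)$, the value at $g=p$ is at most $2A\alpha/\Lambda$. So the minimizer satisfies $|b\,(g-p)|\le4A\alpha/\Lambda$ on $Z$.

By Lemma 5, a degree $s$ polynomial $w$ can satisfy $|w|<e^{-4s}\|w\|_{J_i}$ at no more than $s$ points of $Z$. Hence at some point of $Z$ this fails for both $b$ and $g-p$. It follows that
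$$\|b\|_{J_i}\|g-p\|_{J_i}\le4e^{8s}A\alpha/\Lambda,\qquad\text{and so}\qquad\|g-p\|_{J_i}\le8e^{10s}\alpha/\Lambda .$$
Apply Lemma 5 on $J_{i+1}$ to $n+1$ equally spaced points of $J_i$. This costs a factor $e^{4n}\le e^s$, so $\|g-p\|_{J_{i+1}}\le\alpha/2$. After the coefficients of $g$ are rounded to multiples of $\alpha/(2n+2)$, it is still within $\alpha$ of $p$ on $J_{i+1}$, and we can repeat.

After $O(\log(1/\tau))$ repetitions we have $J_i=I$, as required. When the guesses are correct, each iterate is bounded by 2 on $J_0$, so its rounded coefficients have $O(n\log(1/\tau))$ bits. We abandon any run that exceeds this bound. Thus every run takes polynomial time. □

Now we prove Theorem 7.

PROOF: We maintain a radius $R$ and a list of at most $2/\rho$ polynomials that approximates every fitting $p$ within $R$. A fitting $p$ is close to the data in at least $\rho s>n$ blocks. By Lemma 5 we may therefore start with the list $\{0\}$ and $R=\Lambda(\max|y|+\delta)$.

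Suppose that $R>\delta/\varepsilon$. For each $f$ in the list, apply Lemma 8 to the points $(x,(y-f(x))/R)$, and replace $f$ by the polynomials $f+Rg$, where $g$ runs over the output. The new list has radius $R'=R/\Lambda^2\ge\delta$.

We shorten it by the argument behind the Johnson bound. For $f$ in the new list, let $E_f$ be the set of datapoints with $|f(x)-y|\le2R'$. Discard $f$ if $\mu(E_f)<\rho$, since it is then not within $R'$ of any fitting polynomial. Among the rest, keep a maximal family in which $\mu(E_f\cap E_g)\le n/s\le\rho^2/6$ for all pairs. If this family had $m=\lfloor2/\rho\rfloor+1\le3/\rho$ members, inclusion–exclusion would give
$$1\ge m\rho-\frac{m^2}2\cdot\frac{\rho^2}6>2-\frac34 .$$
So it has at most $2/\rho$ members.

For each remaining $f$ outside the family, there is a member $g$ such that $E_f\cap E_g$ meets more than $n$ blocks. Lemma 5 gives $\|f-g\|\le4e^{10s}R'$. The shortened list therefore has radius $(1+4e^{10s})R'\le R/\Lambda$.

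After polynomially many rounds, $R\le\delta/\varepsilon$. Finally, $\ln(1/\varepsilon)=O(s\ell^2)=O(n/\rho^4)$. □

## 4 List decoding mixtures of polynomials

In this section we prove Theorem 3 and the upper bound of Theorem 1. We scale the data so that $\delta=1$.

PROOF OF THEOREM 3: Use the parameters (3) with $\gamma=e^{-12\beta}$. Then $12\beta<\lambda=O(\rho^{-4})$. Let $M_\rho=\lceil804\lambda/(\gamma\rho^2)\rceil$.

In the variable $\theta=\arccos x$, every cell has length $\pi/M$. An interval $J\subseteq[0,\pi]$ with $|J|\ge4s\pi/M$ supplies $s$ blocks as follows. Cut $J$ into $2s$ equal parts, and take one whole cell from each odd-numbered part. Angles in different blocks are then at least $|J|/(2s)$ apart.

Fix a locally fitting $h$. The algorithm does not depend on $h$.

*The first list.* Take $n=d$ and form blocks from $J=[\pi/3,2\pi/3]$. This is possible because $M\ge84d/\rho^2\ge12s$. In the variable $x$, the blocks are separated by at least $\frac{\sqrt3}2\cdot\frac\pi{6s}\ge\frac2{5s}$. Theorem 7 on $[-1,1]$ gives at most $2/\rho$ candidates, one of which is within $e^{\beta d}$ of $h$.

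*From radius $e^t$ to radius $e^{t/2}$.* Let $8\lambda\le t\le\beta d$. We process every candidate $f$ in the same way, and analyze one with $\|h-f\|_\infty\le e^t$. Put $u=h-f$, $n=\lfloor t/8\beta\rfloor\ge1$ and $s=\lceil6n/\rho^2\rceil\le t/\rho^2$.

In each of the $N_t$ windows, let $J$ be the initial subinterval of relative length $\gamma$. Since $4sN_t/\gamma\le M_\rho d\leq M$, each $J$ supplies $s$ blocks. We have $d|J|\le\gamma t\le8\beta\gamma(n+1)$ and $8e\beta\gamma\le e^{-8\beta}$. By (1), the degree $n$ Taylor polynomial of $\hat u$ approximates it on $J$ within
$$e^{-8\beta(n+1)}e^t\le1 .$$
This Taylor polynomial therefore fits the blocks of points $(\theta,\,y-f(x))$ with noise 3, where one unit is reserved for rounding $\theta$. Theorem 7 returns at most $2/\rho$ polynomials. One of them, $p_J$, satisfies
$$\|\hat u-p_J\|_J\le1+3e^{\beta n}\le4e^{t/8}. \tag{6}$$

For every way of choosing one returned polynomial $p_J$ per window, look for a degree $d$ polynomial $v$ satisfying the linear constraints
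$$|\hat v(\theta)-p_J(\theta)|\le\tfrac12e^{t/4}\qquad\text{for all }J\text{ and all nodes }\theta\text{ of }J. \tag{7}$$
If there is a solution, put $f+v$ in the new list for one such $v$. For the correct choices, (6) shows that $u$ is a solution. Every solution then has $|\hat v-\hat u|\le e^{t/4}$ at all nodes, so $\|f+v-h\|_\infty\le e^{t/2}$ by Lemma 6. The list has grown by a factor of at most $(2/\rho)^{N_t}$.

*The total cost.* Perform this step for $t=\beta d,\ \beta d/2,\ \beta d/4,\dots$ as long as $t>\max(\ln K,8\lambda)$. For these values,
$$\sum_tN_t\le201\lambda d\sum_t\frac1t\le\frac{402\lambda d}{\ln K}. \tag{8}$$
If $\ln K\ge8\lambda$, the radius is now at most $K$ and we are done.

Otherwise the radius is at most $e^{8\lambda}$. For each candidate $f$, guess the values of $h-f$ at the $5d+1$ points of (2), to the nearest multiple of $1/2$. Find a degree $d$ polynomial $v$ within $1/2$ of the guessed values, if there is one, and output $f+v$. For the correct guess, (2) gives $\|f+v-h\|_\infty\le2$. This multiplies the list size by $\exp(O(\lambda d))\le\exp(O(\lambda^2d/\ln K))$. In both cases the bound of the theorem follows.

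*Precision.* Changing an angle by $e^{-t}/d$ changes $\hat u$ by at most 1. Angles and endpoints can thus be rounded to polynomially many bits, keeping the blocks separated as Theorem 7 requires. In the linear programs, we also require the Chebyshev coefficients of $v$ to be at most twice the current radius in absolute value, which is true of $u$. The entries can then be rounded to polynomially many bits so that no constraint moves by more than $1/4$. The estimates above leave room for this error. □

PROOF OF THE UPPER BOUND IN COROLLARY 4: We use the sampling argument of [8]. Let $\rho=1/(2k)$ and $M=M_\rho d$. Round the samples to $O(\log(M/\delta))$ bits. By Markov's inequality the noise remains at most $3\delta/2$.

The $i$th cell has probability $w_i=\Omega(\min(i,M+1-i)/M^2)$. Draw $m$ samples. By the Chernoff bound, except with probability $(k+1)\exp(-\Omega(mw_i/k))$, the cell receives at most $\frac43mw_i$ samples in all and at least $\frac2{3k}mw_i$ from each polynomial. For $m$ a large constant times $M^2$, these probabilities sum to less than $0.1$. Outside this event, every polynomial of the mixture is locally $(\rho,3\delta/2)$-fitting. Apply Theorem 3 with $2K/3$ in place of $K$. □

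### 4.1 A better bound on the number of solutions

If we only want to count solutions, the dependence on $k$ is much milder. Let $S$ be the set of degree $d$ polynomials that are 1-consistent with $Y$. Say that two polynomials *meet* at a point if their values there differ by at most 2. Among any $k+1$ members of $S$, some two meet at each point. As $\binom{k+1}2\le k^2$, we obtain the following, in either variable $x$ or $\theta$.

(∗) *Given $k+1$ members of $S$ and an interval, some two of them meet on at least a $1/k^2$ fraction of the interval.*

We now use (3) with $\gamma=(150k^2)^{-2}$, so that $\lambda=\Theta(\ln k)$. Cut each window into $1/\gamma$ equal *pieces*.

**LEMMA 9**
*Let $u$ have degree $d$ with $\|u\|_\infty\le e^t$, and let $I$ be a window. If $\|\hat u\|_J>e^{t/4}$ for every piece $J$ of $I$, then the set $E=\{\theta\in I:|\hat u(\theta)|\le2\}$ has measure less than $|I|/k^2$.*

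PROOF: Let $p$ be the Taylor polynomial of $\hat u$ of degree $\lfloor6t\rfloor$ at a point of $I$. Since $d|I|\le t$, inequality (1) gives $\|\hat u-p\|_I\le(e/6)^{6t}e^t\le1$.

If $\theta\in E$, then $|p(\theta)|\le3$, while some $\theta'$ in the same piece has $|p(\theta')|\ge e^{t/4}-1\ge3e^{t/8}$. Let $z$ run over the complex roots of $p$, with multiplicity. Using $1+w\le e^{\sqrt w}$ for $w\geq0$, we get, whenever $\theta\in E$ is not a root,
$$e^{t/8}\le\frac{|p(\theta')|}{|p(\theta)|}\le\prod_z\Big(1+\frac{\gamma|I|}{|\theta-z|}\Big)\le\exp\sum_z\sqrt{\frac{\gamma|I|}{|\theta-z|}} .$$
Take logarithms and integrate over $E$. For every complex $z$ we have $\int_I|\theta-z|^{-1/2}d\theta\le3\sqrt{|I|}$. Hence $|E|\,t/8\le18t\sqrt\gamma\,|I|$, that is, $|E|\le144\sqrt\gamma\,|I|<|I|/k^2$. □

PROOF OF THE UPPER BOUND IN THEOREM 1: It suffices to partition $S$ into few classes of diameter at most $K$.

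Suppose first that $\ln K<8\lambda$. Label each $h\in S$ by a nearest element of $Y(x)$ at each of the $5d+1$ points of (2). Polynomials with the same label are within distance $3\le K$. So there are at most $k^{5d+1}$ classes. This is the claimed bound, since here $\ln(kK)=O(\ln k)$.

Now let $\ln K\ge8\lambda$. If two polynomials meet on a $1/k^2$ fraction of $[-1,1]$, then they meet at $d+1$ points that are pairwise at least $2/(k^2d)$ apart. By Lemma 5 their distance is at most $2(2ek^2)^d$. By (∗), a maximal subset of $S$ with all pairwise distances larger than this has at most $k$ members. Thus $S$ splits into at most $k$ classes of diameter at most $4(2ek^2)^d\le e^{\lambda d}$.

Consider a class of diameter at most $e^t$, with $t$ as in (3). For each window $I$, choose a maximal family of *representatives* in the class such that any two differ by more than $e^{t/4}$ somewhere on every piece of $I$. By Lemma 9 and (∗), there are at most $k$ representatives. By maximality, each $h$ in the class is within $e^{t/4}$ of some representative throughout some piece of $I$.

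Label $h$ with such a representative and piece, for every window. Two polynomials with the same labels differ by at most $2e^{t/4}$ on a whole piece of each window. By Lemma 6 their distance is at most $e^{t/2}$. So the class splits into at most $(k/\gamma)^{N_t}$ classes of diameter at most $e^{t/2}$.

Apply this for $t=\lambda d,\ \lambda d/2,\dots$ as long as $t>\ln K$. Summing as in (8),
$$\ln L(d,k,K)\le\ln k+\frac{402\lambda d}{\ln K}\ln\frac k\gamma=\ln k+O\Big(\frac{d\ln^2k}{\ln K}\Big).$$
In this case $K\ge k$, so $\ln K\ge\frac12\ln(kK)$. □

## 5 An optimal counter-example

We now prove Theorem 2 and deduce the remaining lower bounds. Let $1\le N\le d/2$, $q=d-2N+1$ and $0<\varphi\le\pi/2$. With $T_{2q}$ denoting the Chebyshev polynomial, define
$$\Phi(\theta)=\Big(\frac{\sin N\theta}{2N\sin(\theta/2)}\Big)^2,\qquad W(\theta)=\frac{T_{2q}\big(\cos(\theta/2)\sec(\varphi/2)\big)}{T_{2q}\big(\sec(\varphi/2)\big)} .$$
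These are even trigonometric polynomials of degrees $2N-1$ and $q$.

The function $\Phi$ is a normalized Fejér kernel. It is nonnegative, it equals 1 at 0, and it vanishes at the other multiples of $\pi/N$ modulo $2\pi$. Its constant Fourier coefficient is $1/(2N)$, so its $2N$ translates by these multiples sum to 1.

The function $W$ is Dolph's window. It satisfies $|W|\le W(0)=1$. For $0\le\psi<\pi/2$ we have $\ln(\sec\psi+\tan\psi)=\int_0^\psi\sec\ge\psi$, and hence $T_{2q}(\sec\psi)\ge\frac12(\sec\psi+\tan\psi)^{2q}\ge\frac12e^{2q\psi}$. Since $|T_{2q}|\le1$ on $[0,1]$,
$$|W(\theta)|\le2e^{-q\varphi}\qquad\text{for }\varphi\le|\theta|\le\pi. \tag{9}$$

Put $\Psi=\Phi W$ and $\theta_j=(2j-1)\pi/(2N)$ for $j=1,\dots,N$. For $\mathbf v\in[-1,1]^N$, define $h_{\mathbf v}$ by
$$h_{\mathbf v}(\cos\theta)=\sum_{j=1}^Nv_j\big(\Psi(\theta-\theta_j)+\Psi(\theta+\theta_j)\big).$$
The right side is an even trigonometric polynomial of degree $d$, so $h_{\mathbf v}$ is a degree $d$ polynomial. The points $\pm\theta_j$ are spaced $\pi/N$ apart around the circle. The properties of $\Phi$ and $W$ therefore give
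$$\|h_{\mathbf v}\|_\infty\le1,\qquad h_{\mathbf v}(\cos\theta_j)=v_j. \tag{10}$$

PROOF OF THEOREM 2: Take $N$ as in the theorem and $\varphi=\pi/(2N)$. Then $q\varphi\ge\ln(4/\delta)$. Every point of $I_j=[(j-1)\pi/N,\,j\pi/N]$ is at circular distance at least $\varphi$ from $\pm\theta_i$ for all $i\ne j$. By (9), and because the translates of $\Phi$ sum to 1,
$$v_j=w_j\quad\Longrightarrow\quad|\hat h_{\mathbf v}-\hat h_{\mathbf w}|\le4e^{-q\varphi}\le\delta\ \text{ on }I_j. \tag{11}$$

Let $V$ consist of $k$ equally spaced numbers from $-1$ to $1$. The mixture consists of the polynomials $g_c=h_{(c,\dots,c)}$ for $c\in V$. For $\mathbf v\in V^N$, (11) shows that $h_{\mathbf v}$ is within $\delta$ of $g_{v_j}$ over $I_j$, for each $j$. So all these $k^N$ polynomials are $\delta$-consistent with the mixture. By (10) they are well-behaved and pairwise at least $2/(k-1)$ apart.

Apply a cyclic permutation of $V$ to all coordinates at once. Its orbits partition $V^N$ into groups of size $k$, and within a group the $j$th coordinate takes each value of $V$ exactly once. Suppose a group is used as a mixture. When $h_{\mathbf v}$ is sampled at a point over $I_j$, the adversary reports the value of $g_{v_j}$. This is allowed by (11), and the reported value is that of a uniformly random $g_c$. □

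For $k=2$, each group is a pair $\{h_{\mathbf v},h_{-\mathbf v}\}$. On any sample of the noiseless mixture, one member of each pair fits at least half of the points. This is the form of the conclusion in [1, Theorem 3].

PROOF OF THE LOWER BOUNDS IN THEOREM 1 AND COROLLARY 4: Let $N=\lfloor d/(2+\frac2\pi\ln(4kK))\rfloor$. If $N\ge1$, apply Theorem 2 with noise $1/(kK)$, and multiply all polynomials by $kK\delta$. They remain well-behaved if $kK\delta\le1$. The noise becomes $\delta$, and the pairwise distances exceed $2K\delta$. No function is within $K\delta$ of two of them, so $L(d,k,K)\ge k^N$. Also $L(d,k,K)\ge k$ always, as $k$ widely spaced constants show. Together these give Theorem 1.

For the corollary, observe that all the groups generate the same distribution of samples. On that distribution, a correct algorithm must approximate each of the $k^N$ polynomials with probability at least $0.9$. Its expected list size is thus at least $0.9\,k^N$. □

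### 5.1 A counter-example without local fit

Let $d\ge24$, $N=\lfloor d/4\rfloor$ and $\varphi=\pi/6$, so that $q\ge d/2$. Take $v_j=\pm1$ for $j\le N/6$ and $v_j=0$ otherwise. All the bumps used are then centered in $[-\pi/6,\pi/6]$. By (9) and (10), we obtain $2^{\lfloor d/24\rfloor}$ well-behaved polynomials at pairwise distance 2, each bounded by $2e^{-d/4}$ on $[-1,1/2]$.

All of them fit the zero function on three quarters of the interval, with exponentially small noise. Hence Theorem 3 fails if the fraction $\rho$ is only required overall. The count $2^{\Omega(d)}$ cannot be improved, since by (2) any family of well-behaved degree $d$ polynomials at pairwise distance 2 has $2^{O(d)}$ members.

## 6 Conclusions

For a fixed number of curves, the list size in noisy reconstruction is $\exp(\Theta(1+d/\log K))$, and up to polynomial factors so is the running time.

The dependence on $k$ is not fully settled, since the exponents in Theorem 1 differ by a factor of $O(\ln k)$. The upper bound is the correct one for $3\le K\le\sqrt k$. Indeed, if $Y(x)$ consists of $k$ fixed points spaced $2\delta$ apart, then a whole ball of radius $k\delta$ is consistent, and comparing volumes gives $L(d,k,K)\ge(k/K)^{d+1}$. We do not know the right dependence when $K$ is much larger than $k$, or whether the constant $\pi/2$ in Theorem 2 is optimal. The dependence on $\rho$ in Theorem 3, especially that of $M_\rho$, is also poor and would have to be improved before the algorithm could be used in practice.
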